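# Regularized total least squares by quadratic eigenvalue problems: a necessary and sufficient condition for convergence from every starting vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RTLSQEP iteration of Sima, Van Huffel and Golub minimizes the Total Least Squares function $f$ subject to $\|Lx\|=\delta$. When $L$ has a null space of dimension $q\ge1$, its convergence theory requires that $f(x^0)$ not exceed $\mu_1$, the smallest eigenvalue of $A^TA$ compressed to that null space. This paper determines exactly when the requirement can be dropped. The unmodified iteration is studied in exact arithmetic, under the generic assumption that the optimal value is smaller than $\mu_1$. It reaches the global minimum from every starting vector if and only if it makes a descent step from each of at most $q$ explicit shifts. Otherwise, the first shift that fails this test is the sharp replacement for $\mu_1$ in the theorem on monotone convergence. Explicit logarithmic bounds on the number of steps are proved. If $A^TA$ has more than $q$ eigenvalues below $\mu_1$, the criterion becomes $\delta>\delta_c$ for a threshold $\delta_c\in[0,\infty]$, and for $\delta<\delta_c$ an open set of starting vectors is attracted to a nonoptimal value.

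*AMS subject classification:* 65F20, 65F22, 90C32.

*Key words:* Total Least Squares, regularization, quadratic eigenvalue problem, global convergence.

## 1 Introduction

Total Least Squares (TLS) fits a linear model $Ax\approx b$, with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, when errors are present in all of the data. For ill-posed problems the fit is stabilized by a quadratic constraint [8]. This leads to the Regularized Total Least Squares (RTLS) problem

$$
f^*=\inf_{x\in\mathcal F}f(x),\qquad f(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2},\qquad \mathcal F=\{x:\|Lx\|=\delta\},\tag{1.1}
$$

where $L\ne0$, $\delta>0$ and $\|\cdot\|$ is the 2-norm.

Sima, Van Huffel and Golub [14] proposed the RTLSQEP method, which solves one quadratic eigenvalue problem (QEP) per step. Their Theorem 3.3 states that $f(x^k)$ decreases and that limit points satisfy the first order conditions, provided that

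$$
f(x^0)\le\mu_1:=\min\{\|Av\|^2:\ Lv=0,\ \|v\|=1\}.\tag{1.2}
$$

This is a real restriction when $L$ has a null space, as discrete derivative operators do. In the experiments of [14, §4.4] the method usually succeeds from random starting vectors, but not always.

Later work strengthened the conclusion of that theorem. Lampe and Voss [10] showed that the limit points are global minimizers. Beck and Teboulle [2] proved superlinear convergence, and an $O(\sqrt{\ln\varepsilon^{-1}})$ iteration bound, for the corresponding scheme on a possibly degenerate ellipsoid. These results treat the iteration as Dinkelbach's method [5], [13], in which every step globally minimizes a quadratic function over the feasible set. The accelerated variants in [3], [4] also rely on exact global subproblem solutions, as does the bisection method of [1].

When (1.2) is violated, the quadratic function is unbounded below and these analyses do not apply. The QEP still delivers an iterate, which is now a saddle point. To the author's knowledge, the resulting iteration has not been analyzed.

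This paper gives such an analysis, assuming $f^*<\mu_1$. The eigenvalues of $A^TA$ compressed to the null space of $L$ are called *poles*. A pole is *passable* if a single RTLSQEP step, taken with the pole in place of $f(x^k)$, is defined and gives a smaller value of $f$. The results are as follows.

- Monotone convergence to the global minimum holds whenever $f^*\le f(x^0)<\tau$, where $\tau\ge\mu_1$ is the first pole that is not passable. No larger bound is valid (Theorem 3.6).
- The method converges to the global minimum from every $x^0\in\mathbb R^n$ if and only if all poles are passable. For the first derivative operator, this is decided by one step, and a positive answer bounds the number of steps needed to reach (1.2) independently of $x^0$.
- The values of $\delta$ for which all poles are passable form an open interval, possibly empty. Under a spectral condition natural for ill-posed problems, it has the form $(\delta_c,\infty)$ (Theorem 3.7).

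Three known ideas are used. Stationary points are compared by an identity of Gander [6]. Convexity between the poles of a secular equation is restored by a change of variable, as in Melman [11]. Steps are counted with Radzik's inequality for Newton's method [12] (see also [4, Lemma 3.1]). The new point is that a weighted form of this inequality holds for the unmodified RTLSQEP step, although the underlying function is no longer concave.

Section 2 fixes the formulation. Section 3 contains the algorithm and the convergence results, and Section 4 gives two exact examples.

## 2 Problem formulations

### 2.1 Poles

Put $H=A^TA$ and $d=A^Tb$. Let $\mathcal N$ be the null space of $L$, of dimension $q\ge1$, and let the columns of $N$ be an orthonormal basis of it. The poles $\mu_1<\dots<\mu_\ell$ are the distinct eigenvalues of $N^THN$. Set $\mu_0=-\infty$ and $\mu_{\ell+1}=+\infty$. Let $P_i$ be the orthogonal projector onto the subspace of $\mathcal N$ that corresponds to the eigenspace of $\mu_i$.

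Every vector splits as $x=z+\sum_iw_i$, with $z\perp\mathcal N$ and $w_i=P_ix$. It is feasible exactly when $z$ belongs to the compact set $Z=\mathcal F\cap\mathcal N^\perp$. Define

$$
g_\theta(x)=\|Ax-b\|^2-\theta(1+\|x\|^2),\qquad c_i(z)=P_i(Hz-d).
$$

Then

$$
g_\theta(x)=g_\theta(z)+\sum_i\big(2c_i(z)^Tw_i+(\mu_i-\theta)\|w_i\|^2\big).\tag{2.1}
$$

A pole $\mu_j$ is called *removable* if $c_j$ vanishes on $Z$. Since $c_j$ is affine, $Z=-Z$, and $Z$ spans $\mathcal N^\perp$, this means that $Hv=\mu_jv$ and $d^Tv=0$ for all $v$ in the range of $P_j$.

Moving a feasible point to infinity along the range of $P_1$ shows that $f^*\le\mu_1$. Throughout the paper it is assumed that

$$
f^*<\mu_1.\tag{2.2}
$$

**Remark 2.1.** Assumption (2.2) can fail only if $\mu_1$ is removable. Indeed, if $z\in Z$ and $c_1(z)\ne0$, then by (2.1) the feasible vector $z-\rho c_1(z)$ satisfies $f<\mu_1$ for all large $\rho$.

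### 2.2 The saddle value function

For a real *shift* $\theta$, consider the affine set

$$
\mathcal A_\theta=\{x:\ N^T((H-\theta I)x-d)=0\}=\{x:\ c_i(z)=(\theta-\mu_i)w_i\ \text{for all } i\}.
$$

For $x\in\mathcal A_\theta$, formula (2.1) gives

$$
g_\theta(x)=g_\theta(z)+\sum_i(\theta-\mu_i)\|w_i\|^2=\psi_z(\theta),\qquad
\psi_z(\theta):=g_\theta(z)+\sum_i\frac{\|c_i(z)\|^2}{\theta-\mu_i}.\tag{2.3}
$$

At $\theta=\mu_i$, the $i$th fraction is read as $0$ if $c_i(z)=0$, and as $+\infty$ otherwise. Define

$$
\psi(\theta)=\min_{z\in Z}\psi_z(\theta)=\min\{g_\theta(x):x\in\mathcal A_\theta\cap\mathcal F\},\tag{2.4}
$$

where the minimum over the empty set is $+\infty$. A finite minimum is attained, because $\psi_z(\theta)$ is lower semicontinuous in $z$.

The quantitative results use the constants

$$
\Lambda=\|(A\ \ b)\|^2,\qquad \kappa=1+\delta^2\|L^+\|^2,
$$

where $L^+$ is the pseudoinverse. Note that $0\le f\le\Lambda$ on $\mathbb R^n$, and that $1+\|z\|^2\le\kappa$ on $Z$.

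## 3 Quadratic eigenvalue problems for RTLS

### 3.1 RTLS algorithm

**Algorithm 3.1 (RTLSQEP [14]).** Choose $x^0\in\mathbb R^n$. For $k=0,1,\dots$, set $\theta_k=f(x^k)$, and let $x^{k+1}$ be a solution with the largest $\lambda$ of

$$
(H-\theta I+\lambda L^TL)x=d,\qquad\|Lx\|=\delta,\tag{3.1}
$$

for $\theta=\theta_k$.

This is system (3.4) of [14], multiplied by $1+\|x^k\|^2$ and with $\lambda$ rescaled accordingly. A step is *defined* if (3.1) has a solution with largest $\lambda$, and its output is denoted by $x^+$. Arithmetic is exact, and no stopping test is applied. If the output is not unique, any choice is allowed.

### 3.2 The step for an arbitrary shift

If $\theta$ is not a pole, the null space components can be eliminated from (3.1). What remains has the form $(W+\lambda I)y=r$, $\|y\|=\delta$. The largest $\lambda$ is then the rightmost eigenvalue of the QEP $((W+\lambda I)^2-\delta^{-2}rr^T)u=0$; see [7], [9], [14]. This elimination does not need $\theta<\mu_1$. The first lemma identifies the output for every shift, including the poles.

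**Lemma 3.1.** *The step with shift $\theta$ is defined if and only if $\mathcal A_\theta$ contains both a feasible point and a point $\hat x$ with $\|L\hat x\|<\delta$. This is the case unless $\theta$ is a nonremovable pole. Every output minimizes $g_\theta$ on $\mathcal A_\theta\cap\mathcal F$, and*

$$
f(x^+)=\theta+\frac{\psi(\theta)}{1+\|x^+\|^2}.\tag{3.2}
$$

*Proof.* Put $K=H-\theta I$. Every solution of (3.1) lies in $\mathcal A_\theta\cap\mathcal F$. The orthogonal complement of the direction space of $\mathcal A_\theta$ is $K\mathcal N$.

Suppose that $(\lambda,x)$ solves (3.1) and that no $\hat x$ exists. Then $x$ minimizes $\|Lx\|^2$ on $\mathcal A_\theta$, so $L^TLx=Kv$ for some $v\in\mathcal N$. Hence $(\lambda+\rho,\,x-\rho v)$ solves (3.1) for every $\rho$, and there is no largest $\lambda$. This proves necessity.

Now let both points exist, and let $x$ attain the minimum (2.4). We have

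$$
(x-\hat x)^TL^TLx\ge\delta^2-\delta\|L\hat x\|>0.\tag{3.3}
$$

The Lagrange multiplier rule therefore applies on $\mathcal A_\theta$, and gives $Kx-d+\lambda L^TLx=Kv$ with $v\in\mathcal N$. Multiplication by $N^T$ shows that $N^TKv=0$. Thus $x-v$ lies in $\mathcal A_\theta\cap\mathcal F$, solves (3.1), and has the same value of $g_\theta$ by (2.3). Replace $x$ by $x-v$.

For any solution $(\lambda',x')$ of (3.1), put $p=x'-x$. Expanding the Lagrangian at each of the two solutions gives

$$
g_\theta(x')-g_\theta(x)=p^T(K+\lambda L^TL)p=-p^T(K+\lambda'L^TL)p.
$$

Averaging yields Gander's identity

$$
g_\theta(x')-g_\theta(x)=\tfrac12(\lambda-\lambda')\|Lp\|^2.\tag{3.4}
$$

If $\lambda'>\lambda$, the minimality of $x$ forces $p\in\mathcal N$. Subtracting the two systems then gives $(\lambda'-\lambda)L^TLx=-Kp\in K\mathcal N$, which contradicts (3.3). So $\lambda$ is the largest multiplier. By (3.4), all solutions with this multiplier have $g_\theta=\psi(\theta)$, which is (3.2).

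Finally, if $\theta$ is not a nonremovable pole, every $z\in Z\cup\{0\}$ can be completed to a point of $\mathcal A_\theta$. □

### 3.3 Convergence of the method

**Lemma 3.2.**

(i) *The function $\psi$ is finite and continuous except at nonremovable poles. It tends to $-\infty$ as $\theta$ increases to such a pole or to $+\infty$.*

(ii) *For $j\ge1$, $\psi$ is strictly decreasing on $[\mu_j,\mu_{j+1})$, and $\psi(\theta)\to\psi(\mu_j)$ as $\theta\downarrow\mu_j$.*

(iii) *The infimum in (1.1) is attained, $\psi(f^*)=0$, and $\psi(\theta)\le f^*-\theta$ for $f^*\le\theta<\mu_1$.*

*Proof.* (i) Away from nonremovable poles, $\psi_z(\theta)$ is jointly continuous, and $Z$ is compact. For the limits, use $\psi\le\psi_z$ with a fixed $z$. At a nonremovable pole $\mu_j$, choose it with $c_j(z)\neq0$.

(ii) Each $\psi_z$ is strictly decreasing on this interval, and increases to $\psi_z(\mu_j)$ as $\theta\downarrow\mu_j$. Hence $\psi$ is strictly decreasing, and its right limit $\gamma$ at $\mu_j$ is at most $\psi(\mu_j)$. If $\gamma$ is finite, the sets $\{z\in Z:\psi_z(\theta)\le\gamma\}$, for $\mu_j<\theta<\mu_{j+1}$, are nonempty, compact and nested. A common point shows that $\psi(\mu_j)\le\gamma$.

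(iii) For $\theta<\mu_1$, expression (2.1) is strictly convex in the $w_i$, so $\psi(\theta)=\min_{\mathcal F}g_\theta$. In this range, therefore, $\psi(\theta)<0$ exactly when $\theta>f^*$. By (2.2) and continuity, $\psi(f^*)=0$, and a minimizer $x^*$ of $g_{f^*}$ on $\mathcal F$ solves (1.1). The last claim follows from $\psi(\theta)\le g_\theta(x^*)$. □

Above $\mu_1$ the function $\psi$ need not be concave. The next lemma expresses the fact that it is a concave function of $1/(\theta-\mu_j)$ on $(\mu_j,\mu_{j+1})$.

Write $I_0=(-\infty,\mu_1)$ and $I_j=[\mu_j,\mu_{j+1})$ for $j\ge1$. On $I_j$ put $t(\theta)=\theta-\mu_j$ if $j\ge1$, and $t(\theta)=1$ if $j=0$. Along the iteration, let

$$
h_k=-\psi(\theta_k),\qquad s_k=1+\|x^{k+1}\|^2,\qquad t_k=t(\theta_k),\qquad V_k=h_ks_kt_k.
$$

By (3.2), $\theta_{k+1}=\theta_k-h_k/s_k$.

**Lemma 3.3.** *If $\theta_k,\theta_{k+1}\in(\mu_j,\mu_{j+1})$ for some $j\geq0$, and $h_k,h_{k+1}\ge0$, then $V_{k+1}\le V_k/4$.*

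*Proof.* Let $\theta,\theta'\in(\mu_j,\mu_{j+1})$, and put $e=\theta-\theta'$. Let $x^+=z+\sum_iw_i$ be an output for the shift $\theta$, and put $s=1+\|x^+\|^2$. Substituting $c_i(z)=(\theta-\mu_i)w_i$ in $\psi_z(\theta')$, and using

$$
\frac{(\theta-\mu_i)^2}{\theta'-\mu_i}=(\theta-\mu_i)+e+\frac{e^2}{\theta'-\mu_i},
$$

one obtains

$$
\psi_z(\theta')=\psi(\theta)+se+e^2\sum_i\frac{\|w_i\|^2}{\theta'-\mu_i}.
$$

The last sum is nonpositive if $j=0$, and at most $s/(\theta'-\mu_j)$ if $j\ge1$. In both cases,

$$
\psi(\theta')\le\psi(\theta)+s\,(\theta-\theta')\,\frac{t(\theta)}{t(\theta')}.\tag{3.5}
$$

If $h_k=0$, then $\theta_{k+1}=\theta_k$ and $V_{k+1}=V_k=0$. Otherwise, take $\theta=\theta_{k+1}$ and $\theta'=\theta_k$ in (3.5), and divide by $h_k$:

$$
\frac{h_{k+1}}{h_k}+\frac{s_{k+1}t_{k+1}}{s_kt_k}\le1.
$$

Both terms are nonnegative, so their product is at most $1/4$. □

**Lemma 3.4.** *Suppose that $\theta_k\in I_j$, that the step is defined, and that $h_k\ge0$. Put $R=\max\{1,\Lambda/(\mu_{j+1}-\theta_k)\}$. Then $h_k\le2\kappa\Lambda R$. If $j\ge1$, then $V_k\le4\kappa^2\Lambda^2R^4$. If $j=0$, then $s_k\le2\kappa R^2$ and $V_k\le4\kappa^2\Lambda R^3$.*

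*Proof.* Write $x^{k+1}=z+\sum_iw_i$. Since $\sum_i\|c_i(z)\|^2\le\|A^T(Az-b)\|^2\le\kappa\Lambda^2$,

$$
\sum_{i>j}(\mu_i-\theta_k)\|w_i\|^2\le\kappa\Lambda R,\qquad\sum_{i>j}\|w_i\|^2\le\kappa R^2.
$$

Let $D=\sum_{i\le j}(\theta_k-\mu_i)\|w_i\|^2\ge0$. From (2.3) and $-g_{\theta_k}(z)\le\kappa\Lambda$, it follows that $h_k+D\le2\kappa\Lambda R$.

For $j=0$, we have $s_k\le\kappa+\kappa R^2$, and the claims follow. For $j\ge1$, we have $t_k\le\Lambda$, and so $s_kt_k\le\kappa\Lambda+D+\kappa\Lambda R^2$. Thus $h_k+s_kt_k\le4\kappa\Lambda R^2$, and $V_k\le(h_k+s_kt_k)^2/4$ gives the result. □

The following lemma is the classical argument for superlinear convergence [13], applied at an arbitrary zero of $\psi$.

**Lemma 3.5.** *Let $\psi(\bar\theta)=0$, where $\bar\theta$ is not a nonremovable pole. Then $f(x^+)=\bar\theta$ for the shift $\bar\theta$, and $|f(x^+)-\bar\theta|=o(|\theta-\bar\theta|)$ as $\theta\to\bar\theta$, uniformly in the choice of $x^+$.*

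*Proof.* The first claim is (3.2). Near $\bar\theta$, the functions $\psi_z$ are smooth, with $\psi_z''\le2C$ uniformly in $z\in Z$. Hence $\psi(\theta)-C(\theta-\bar\theta)^2$ is concave there.

For $\theta\ne\bar\theta$ close to $\bar\theta$, the component $z$ of $x^+$ satisfies $\psi_z(\theta)=\psi(\theta)$ and $\psi_z'(\theta)=-s$, where $s=1+\|x^+\|^2$. So $-s-2C(\theta-\bar\theta)$ is a supergradient of the concave function at $\theta$. As $\theta\to\bar\theta$ from either side, supergradients and difference quotients tend to the same one-sided derivative. Therefore $s+\psi(\theta)/(\theta-\bar\theta)\to0$. By (3.2), this quantity equals $s\,(f(x^+)-\bar\theta)/(\theta-\bar\theta)$, and $s\ge1$. □

**Definition.** The pole $\mu_j$ is *passable* if the step with shift $\mu_j$ is defined and $f(x^+)<\mu_j$. Equivalently, the step is defined and $\eta_j:=-\psi(\mu_j)>0$. Let $\tau$ be the smallest pole that is not passable, with $\tau=\infty$ if there is none.

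**Theorem 3.6.** *Assume (2.2).*

(a) *Let $f^*\le f(x^0)<\tau$. Then all steps of Algorithm 3.1 are defined, and $f(x^{k+1})<f(x^k)$ as long as $f(x^k)>f^*$. The values $f(x^k)$ converge to $f^*$, finitely or Q-superlinearly. The iterates are bounded, and every limit point is a global minimizer of (1.1).*

(b) *In the situation of (a), for each interval $I_j$ that is visited, let $k_j$ be the first index with $\theta_{k_j}\in I_j$. Put $R_j=\max\{1,\Lambda/(\mu_{j+1}-\theta_{k_j})\}$. For $j\ge1$, the number of indices $k$ with $\theta_k\in I_j$ is at most*

$$
4+\log_2\frac{\kappa\Lambda R_j^2}{\eta_j}.\tag{3.6}
$$

*For $k\ge k_0$,*

$$
f(x^k)-f^*\le4\kappa^2\Lambda R_0^3\cdot4^{-(k-k_0)}.\tag{3.7}
$$

(c) *If $\psi(\mu_j)>0$ for some $j$, there is an open set of starting vectors, meeting $\mathcal F$, from which $f(x^k)$ converges to a value $\bar\theta>\mu_j>f^*$.*

(d) *If $\tau<\infty$, statement (a) becomes false when $\tau$ is replaced by any larger number, even for feasible starting vectors.*

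(e) *The algorithm is well defined and $f(x^k)\to f^*$ for every $x^0\in\mathbb R^n$ if and only if all poles are passable. In that case, (a) and (b) hold for every $x^0$, with $x^1$ regarded as the starting vector if $f(x^0)<f^*$.*

*Proof.* (a) and (b). All poles below $\tau$ are passable. By Lemmas 3.1 and 3.2, the step is therefore defined for every shift in $[f^*,\tau)$, and $\psi<0$ on $(f^*,\tau)$. Outputs are feasible, so (3.2) gives $f^*\le\theta_{k+1}\le\theta_k$. The last inequality is strict unless $\theta_k=f^*$.

Let $I_j$, $j\ge1$, be visited. By Lemma 3.2(ii), $h_k\ge\eta_j$ whenever $\theta_k\in I_j$. Suppose that $\theta_a,\dots,\theta_{a+M-1}$ lie in $(\mu_j,\mu_{j+1})$, where $a=k_j$ and $M\ge2$. For $k=a+M-2$, the inequality $\theta_{k+1}>\mu_j$ says that $h_k<s_kt_k$. Lemmas 3.3 and 3.4 then give

$$
\eta_j^2\le h_k^2<V_k\le4^{-(M-2)}V_a\le4^{-(M-2)}\cdot4\kappa^2\Lambda^2R_j^4.
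$$

Hence $M<3+\log_2(\kappa\Lambda R_j^2/\eta_j)$. At most one further shift equals $\mu_j$, which proves (3.6) in this case. If fewer than two shifts lie in the open interval, the total is at most $2$. The bound (3.6) is at least $3$, because $\eta_j\le2\kappa\Lambda R_j$ by Lemma 3.4, so it holds in this case too.

It follows that the shifts enter $[f^*,\mu_1)$ after finitely many steps. There, Lemma 3.2(iii) gives $\theta_k-f^*\le h_k\le V_k$, and Lemmas 3.3 and 3.4 give (3.7). Lemma 3.5 with $\bar\theta=f^*$ gives the superlinear rate. The bound $s_k\le2\kappa R_0^2$ shows that the iterates are bounded. Their limit points are feasible and have the value $f^*$.

(c) Let $\nu$ be the first nonremovable pole above $\mu_j$, or $\nu=\infty$ if there is none. By Lemma 3.2, $\psi$ is continuous on $(\mu_j,\nu)$, positive near $\mu_j$, and tends to $-\infty$ at $\nu$. So it has a zero $\bar\theta$ in this interval.

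By Lemma 3.5, there is an $\varepsilon>0$ such that each step at least halves $|\theta-\bar\theta|$ when $|\theta-\bar\theta|<\varepsilon$. The open set $\{x^0:|f(x^0)-\bar\theta|<\varepsilon\}$ has the required property. It contains the feasible output $\bar x$ of the step with shift $\bar\theta$.

(d) Let $\tau=\mu_j$. There are three cases.

1. Suppose that $\psi(\tau)>0$. Take $\bar x$ from the proof of (c), and a nonzero $v$ in the range of $P_1$. On the feasible line $\bar x+\rho v$, the function $f$ takes all values in $(\mu_1,\bar\theta]$. So there are feasible starting vectors with $f(x^0)>\tau$ arbitrarily close to $\tau$. For these, the first step increases $f$, by Lemma 3.2(ii) and (3.2).

2. Suppose that $\psi(\tau)\le0$ and that the step with shift $\tau$ is defined. As $\tau$ is not passable, $\psi(\tau)=0$. Taking the output as $x^0$ gives $f(x^k)=\tau>f^*$ for all $k$.

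3. Suppose that the step with shift $\tau$ is not defined. Then $\tau$ is nonremovable, so $c_j(z)\ne0$ for some $z\in Z$. By (2.1), $g_\tau(z+\rho c_j(z))$ is a nonconstant affine function of $\rho$. Its zero gives a feasible $x^0$ with $f(x^0)=\tau$, and the first step breaks down.

(e) Let $\tau=\infty$. If $f(x^0)\ge f^*$, apply (a). Otherwise $\theta_0<\mu_1$ is not a pole, so $x^1$ is defined and feasible, and (a) applies to it. Conversely, if $\tau<\infty$, then (c) in case 1, or the argument in case 2 or 3, provides a starting vector for which the algorithm fails. □

**Remark 3.1.** Since $\tau\ge\mu_1$, part (a) contains [14, Theorem 3.3] under (2.2), with two provisos that the latter also needs. First, $f(x^0)\ge f^*$ must hold, as it does for feasible $x^0$; otherwise the first step necessarily increases $f$. Second, (1.2) must be strict in general, since the step with shift $\mu_1$ need not be defined.

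**Remark 3.2.** A logarithmic dependence on $R_j$ cannot be avoided. Let $\mu_i$ be nonremovable, put $\gamma=\max_Z\|c_i\|^2$, and take $\theta=\mu_i-e$ with $e\downarrow0$. By (2.3) and (2.4),

$$
\psi(\theta)=-\gamma/e+O(1),\qquad 1+\|x^+\|^2=\gamma/e^2+O(1/e).
$$

Hence $\mu_i-f(x^+)=2e+O(e^2)$, so the distance to the pole only doubles in one step. For $i=1$, this affects starting vectors that satisfy (1.2) as well.

### 3.4 Initial vector

For the first derivative operator, $q=1$, so there is a single pole and $R_1=1$. If that pole is passable, Theorem 3.6 shows that **for every $x^0\in\mathbb R^n$** the iterate $x^k$ is feasible and satisfies (1.2) strictly as soon as

$$
k\ge5+\log_2(\kappa\Lambda/\eta_1).\tag{3.8}
$$

For general $q$, it remains to see how passability depends on $\delta$. Define

$$
\Omega_j=\{x\in\mathcal A_{\mu_j}:f(x)<\mu_j\},\qquad\alpha_j=\inf_{x\in\Omega_j}\|Lx\|,\qquad\beta_j=\sup_{x\in\Omega_j}\|Lx\|,
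$$

with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. None of these depends on $\delta$.

**Theorem 3.7.** *The pole $\mu_j$ is passable if and only if $\alpha_j<\delta<\beta_j$. Consequently, under (2.2), Algorithm 3.1 converges to the global minimum from every starting vector if and only if*

$$
\delta_c:=\max_j\alpha_j<\delta<\min_j\beta_j.
$$

*Suppose in addition that $A^TA$ has at least $q+1$ eigenvalues smaller than $\mu_1$, counted with multiplicity. Then this condition reduces to $\delta>\delta_c$. For $\delta<\delta_c$, an open set of starting vectors is attracted to a value larger than $f^*$. The threshold $\delta_c$ is finite if and only if all the sets $\mathcal A_{\mu_j}$ are nonempty.*

*Proof.* By Lemma 3.1, $\mu_j$ is passable exactly when $\Omega_j$ contains a feasible point $x$ and $\mathcal A_{\mu_j}$ contains a point $\hat x$ with $\|L\hat x\|<\delta$. If this holds, move $x$ slightly in the directions $\pm(x-\hat x)$. Since $\Omega_j$ is relatively open in $\mathcal A_{\mu_j}$, (3.3) gives $\alpha_j<\delta<\beta_j$.

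Conversely, let $x',x''\in\Omega_j$ with $\|Lx'\|<\delta<\|Lx''\|$. It suffices to find a feasible point in $\Omega_j$. If $g_{\mu_j}$ is convex on $\mathcal A_{\mu_j}$, there is one on the segment from $x'$ to $x''$. Otherwise, there is a vector $u$ with

$$
N^T(H-\mu_jI)u=0,\qquad u^T(H-\mu_jI)u<0.\tag{3.9}
$$

These two relations exclude $u\in\mathcal N$, so $Lu\neq0$. Choose the sign of $u$ so that $g_{\mu_j}$ is strictly decreasing along the ray $x'+\rho u$, $\rho\ge0$. This ray stays in $\Omega_j$ and meets $\mathcal F$. This proves the first claim, and the second follows from Theorem 3.6(e).

Under the additional hypothesis, $H-\mu_jI$ is negative definite on a subspace of dimension $q+1$. The $q$ linear equations in (3.9) have a nonzero solution in that subspace, so a vector $u$ as in (3.9) exists for each $j$. If $\mathcal A_{\mu_j}$ is nonempty, moving far along $u$ shows that $\alpha_j<\infty$ and $\beta_j=\infty$. If it is empty, then $\alpha_j=\infty$.

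Finally, let $\delta<\alpha_j$. If $\psi(\mu_j)\le0$, a ray from a minimizer in (2.4), in one of the directions $\pm u$, enters $\Omega_j$ immediately. This would give $\alpha_j\le\delta$. Hence $\psi(\mu_j)>0$, and Theorem 3.6(c) applies. □

The additional hypothesis is to be expected for discrete ill-posed problems. There, most singular values of $A$ are tiny, while the few smooth vectors that span $\mathcal N$ are not strongly damped.

The next result concerns the choice $\delta=\|Lx_{\rm true}\|$ used in the simulations of [14].

**Corollary 3.8.** *Let $A_0$ be injective on $\mathcal N$, and let $x_{\rm true}\perp\mathcal N$. Put $b_0=A_0x_{\rm true}$ and $\delta_0=\|Lx_{\rm true}\|$. Suppose that the matrix*

$$
\big(\,(A_0^TA_0-\mu I)N\quad L^TLx_{\rm true}\,\big)
$$

*has rank $q+1$ for each pole $\mu$ of $A_0$. Then, for all $(A,b,\delta)$ in a neighbourhood of $(A_0,b_0,\delta_0)$, Algorithm 3.1 converges to the global minimum from every starting vector.*

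*Proof.* Consider the $q+1$ equations $x\in\mathcal A_\theta$, $\|Lx\|^2=\delta^2$. For the parameters $(A_0,b_0,\delta_0,\mu)$, they are solved by $x_{\rm true}$, where their Jacobian with respect to $x$ has full row rank. Moreover, $f(x_{\rm true})=0<\mu$.

By the implicit function theorem, for all nearby $(A,b,\delta,\theta)$ there is a solution $x$ with $f(x)<\theta$ at which the Jacobian still has full rank. The rank condition implies that $x$ does not minimize $\|Lx\|$ on $\mathcal A_\theta$. Every pole of $A$ is close to a pole of $A_0$, so all poles are passable by Lemma 3.1. Passability of $\mu_1$ implies (2.2), and Theorem 3.6(e) applies. □

**Remark 3.3.** The criterion can fail for ordinary data. Let $q=1$ and $N=v$. Every $x\in\mathcal A_{\mu_1}$ satisfies $(Lx)^T(L^+)^THv=v^Td$. Thus $\delta_c\ge|v^Td|/\|(L^+)^THv\|$ whenever the denominator is nonzero. A large component of $b$ along $Av$ therefore forces a large threshold.

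### 3.5 Computational remarks

The number $\tau$ is found from the eigenvalue decomposition of the $q\times q$ matrix $N^THN$ and at most $q$ trial steps. By (2.3), the trial step at $\mu_j$ minimizes a quadratic function of $z$ subject to $\|Lz\|=\delta$ and the linear equations $c_j(z)=0$. Once these equations are eliminated, this is a quadratic problem on a sphere. It is solved by one QEP of order at most $\operatorname{rank}L$ [7].

The linear equations must be retained. Merely replacing the singular block by its pseudoinverse, as suggested in [14, §3.2], need not produce a solution of (3.1).

If $\tau$ is finite, the starting vector has to be chosen with care. When $\mu_1$ is nonremovable, Remark 2.1 supplies a safe one.

## 4 Examples

Both examples are computed exactly.

### 4.1 A problem for which (1.2) is rarely satisfied

Let $0<\varepsilon\le1$ and $L=(I_2\ \ 0)\in\mathbb R^{2\times3}$. Let $A\in\mathbb R^{4\times3}$ have first row $(1,0,\varepsilon)$ and all other rows zero, and let $b=(1,\varepsilon,0,0)^T$. The only pole is $\mu_1=\varepsilon^2$. It is nonremovable, and $A^TA$ has two zero eigenvalues. One finds

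$$
g_{\mu_1}(x)=(x_1-1)^2+2\varepsilon x_3(x_1-1)-\varepsilon^2\|Lx\|^2,\qquad\mathcal A_{\mu_1}=\Omega_1=\{x:x_1=1\}.
$$

Hence $\delta_c=1$.

A starting vector drawn from a fixed probability density satisfies (1.2) with a probability that tends to zero as $\varepsilon\to0$. Nevertheless, for $\delta>1$ every starting vector leads to the global minimum. Here $\eta_1=\varepsilon^2\delta^2$, $\kappa\le2\delta^2$ and $\Lambda\le4$. By (3.8), the iterates satisfy (1.2) for all $k\ge8+2\log_2(1/\varepsilon)$.

For $\delta<1$, an open set of starting vectors leads to a nonoptimal value.

### 4.2 A stable cycle

Let $L=(1\ \ 0)$, $\delta=1$, and

$$
A=\begin{pmatrix}-1/2&1\\1/2&0\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}-1/2\\-1/2\\-1\end{pmatrix}.
$$

Then $\mu_1=1$, $f^*=0$ and $Z=\{\pm e_1\}$, with

$$
\psi_{e_1}(\theta)=5-2\theta,\qquad\psi_{-e_1}(\theta)=1-2\theta+\frac1{\theta-1}.
$$

Since $\psi(1)=3$, the pole is not passable. The attracting nonoptimal value given by Theorem 3.6(c) is $\bar\theta=3/2$.

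Every shift in $(1,5/4)$ gives the output $(1,0)^T$, at which $f=5/2$. The shift $5/2$ gives the output $(-1,2/3)^T$, at which $f=25/22\in(1,5/4)$. Thus all starting vectors with $1<f(x^0)<5/4$ enter a cycle of period two.

A stationary point $x$ of (1.1) must belong to $\mathcal A_{f(x)}$, and the limit point $(-1,2/3)^T$ does not. So beyond $\tau$, even the stationarity of limit points can be lost.

## 5 Conclusions

Under the generic assumption $f^*<\mu_1$, the starting condition in the convergence theorem for RTLSQEP has been replaced by a sharp one. Monotone convergence to the global minimum holds for $f^*\le f(x^0)<\tau$, with explicit bounds on the number of steps. Convergence from all starting vectors is decided by at most $q$ trial steps. When $A^TA$ has more than $q$ eigenvalues below $\mu_1$, it holds exactly for $\delta>\delta_c$.

When $\tau$ is finite, the full set of successful starting vectors has not been described. Section 4.2 shows that such a description has to account for periodic orbits as well as nonoptimal fixed points.
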